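# Sequence Graphs with Large Windows: Limit Shape, Universality and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted sequence graph of a text counts how often each pair of words occurs within a sliding window of size $w$. Khalife, Ponty and Bulteau studied which weighted graphs arise exactly from a text for a given $w$. We ask which *proportions* of weights can arise when the window is large and the text is much longer than the window.

For $n$ words and fixed $w$, the limiting proportions form a rational polytope. We show that these polytopes converge, as $w\to\infty$, to a compact convex set $K_n$, with an error at most $1/(w-1)$ for every $n$. Our main result characterizes the sections of the limit sets: a subset of $\mathbb R^k$ is a rational affine section of $K_n$ for some $n$ if and only if it is compact, convex and effectively closed. Consequently, there is a fixed graph on which it is undecidable whether given integer weights, once normalized, belong to $K_n$. With any fixed additive tolerance, the question can be answered in polynomial time. All results hold for both undirected and directed graphs.

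## 1 Introduction

Count-based language models such as GloVe [11] see a corpus only through its table of co-occurrences. For a plain sliding window, this table is the weighted *sequence graph* of the text. Khalife, Ponty and Bulteau [7] studied the inverse problem of deciding whether a given table comes from a text. They proved that it reduces to finding an Eulerian path for windows of size 2, and that it is NP-hard for each larger size.

For a long corpus, relative frequencies are often more relevant than exact counts. This suggests a different question: *which tables of frequencies can long texts produce, and what remains of the constraints when the window becomes large?* One could expect a simple answer. A large window averages over many distances, and an undirected graph does not even record the reading direction.

We show that the attainable tables have a limit shape, and that this shape is as complicated as an approximable convex set can be. Given a large enough vocabulary, every compact convex set whose complement can be enumerated by an algorithm is one of its sections.

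### 1.1 Definitions and problem statement

We write $[n]=\{1,\dots,n\}$. For a vector or a matrix, $\|\cdot\|$ is the sum of the absolute values of the entries. All distances between matrices refer to this norm.

**Definition 1.** Let $x=x_1\dots x_p$ be a sequence over $[n]$, with $p\ge w\ge2$. As in [7], the weight matrix $\Pi$ of its undirected sequence graph has entries
$$\pi_{uv}=\#\{(s,t)\in[p]^2 : 0<|s-t|<w,\ x_s=u,\ x_t=v\}.$$
Its *frequency matrix* is $f_w(x)=\Pi/\|\Pi\|$. In the directed case, the condition on positions is $0<t-s<w$.

**Definition 2.** $K_{n,w}$ is the set of limits of matrices $f_w(x)$ with $w$ fixed and $p\to\infty$. $K_n$ is the set of limits of matrices $f_w(x)$ with $w\to\infty$ and $p/w\to\infty$.

**Problem 1** (LimitRealizable).

**Input:** A graph on $n$ vertices, loops allowed, with a nonzero matrix $\Pi$ of nonnegative integer weights.

**Output:** True if $\Pi/\|\Pi\|\in K_n$, False otherwise.

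**Definition 3.** A set $C\subseteq\mathbb R^k$ is a *rational section* of $K_n$ if $C=\{\theta : P(\theta)\in K_n\}$ for some injective affine map $P$ with rational coefficients. It is *effectively closed* if an algorithm can enumerate open boxes with rational corners whose union is $\mathbb R^k\setminus C$.

We work with undirected graphs, and treat digraphs in Section 5.3.

### 1.2 Related work

The problems in [7] concern exact counts with a given window size. To our knowledge, the sets $K_n$ have not been studied.

It is folklore that the finite marginals of stationary sequences form polytopes. Wang and Navascués [12] showed that this fails for stationary fields on $\mathbb Z^2$. There, exact energy minimization is undecidable, and for large alphabets the set of nearest-neighbour marginals is not semialgebraic. Undecidability is also known for linear inequalities between homomorphism densities [4], and for membership in sets of quantum correlations of constant size [3]. Our setting is one-dimensional and involves a single table of pair counts.

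Our main theorem has two precedents in form. De Loera and Onn [2] represented every rational polytope as a three-way transportation polytope. Hochman and Meyerovitch [5] characterized the entropies of multidimensional shifts of finite type by a computability condition.

We borrow several standard devices: the simulation of machines by piecewise affine maps [8], the representation of a real number by a balanced stream of bits, as in Kari's tilings [6], and the "big-M" encoding of integer programming. The inequality at the start of Section 4 belongs to the family of counting inequalities behind the 123 theorem [1, 9]. What we need is a description of its near-equality cases.

### 1.3 Paper outline

Section 2 states the results. Section 3 constructs the limit. Section 4 shows how one frequency matrix can prescribe the correlations of a stationary process. Section 5 encodes convex sets in such correlations and completes the proofs.

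## 2 Results overview

### 2.1 Convergence and approximation

**Theorem 1.** *For all $n\ge1$ and $w\ge2$, the set $K_{n,w}$ is a rational polytope, described by a linear program of size $n^{O(w)}$. The set $K_n$ is compact and convex, and its Hausdorff distance to $K_{n,w}$ is at most $1/(w-1)$.*

*In particular, for each fixed $\varepsilon>0$, a polynomial-time algorithm distinguishes the rational matrices in $K_n$ from those at distance at least $\varepsilon$ from it.*

### 2.2 Complete characterization of the sections

**Theorem 2.** *A set $C\subseteq\mathbb R^k$ is a rational section of $K_n$ for some $n$ if and only if it is compact, convex and effectively closed.*

**Corollary 1.** *There is a fixed graph $G$ such that LimitRealizable is undecidable on the weightings of $G$.*

**Corollary 2.** *For all sufficiently large $n$, the set $K_n$ is not semialgebraic. Hence no finite linear or semidefinite program describes it.*

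| Setting | Attainable frequencies | Membership |
|---|---|---|
| Fixed $w$ | Rational polytope | Polynomial time |
| $w\to\infty$, fixed tolerance | Approximated by polytopes | Polynomial time |
| $w\to\infty$, no tolerance | Universal (Theorem 2) | Undecidable |

*Table 1. Realizability of frequency matrices by long sequences.*

The proof of Theorem 2 has three steps. We first force a text to split into blocks with a consistent local direction. The proportions of letters in successive blocks then serve as the registers of a machine, which tests a point against the complement of $C$. Finally, a frequency matrix has to specify *all* co-occurrences, including those that depend on the unknown course of the computation. We cancel these by mixing the computation with negatively correlated noise.

## 3 The limit of large windows

For a stationary process $X=(X_t)_{t\in\mathbb Z}$ over $[n]$, let $C_j$ be the joint law of $(X_0,X_j)$, seen as a matrix. Define
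$$P_w(X)=\frac1{w-1}\sum_{j=1}^{w-1}\frac{C_j+C_j^\top}{2}.$$

**Lemma 1.** *$K_{n,w}$ is the set of all matrices $P_w(X)$, and it is a rational polytope. For $x$ of length $p$, the matrix $f_w(x)$ lies within $w/p$ of $K_{n,w}$.*

*Proof.* The possible laws of $(X_1,\dots,X_w)$ are the circulations of total weight 1 on the de Bruijn graph with arc set $[n]^w$. They form a rational polytope, and $P_w(X)$ is a linear function of this law. A circulation decomposes into cycles. Concatenating long repetitions of these cycles, in the right proportions, gives sequences whose frequency matrices tend to $P_w(X)$.

Conversely, repeat $x$ periodically and apply a uniform random shift. This gives a stationary process $X$. Of the $2p(w-1)$ ordered pairs counted per period, all but $w(w-1)$ are counted in $\Pi$. Thus $\|f_w(x)-P_w(X)\|\le w/p$. ∎

*Proof of Theorem 1.* Let $r=w-1$ and $r'=w'-1$, and let $X$ be stationary. Take independent uniform variables $\omega$ and $(U_t)_{t\in\mathbb Z}$ in $[0,1)$. The continuous-time process $\tau\mapsto X_{\lfloor\omega+\tau\rfloor}$ is stationary, and therefore so is
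$$Y_t=X_{\lfloor \omega+(t+U_t)r/r'\rfloor}.$$
The matrix $P_w(X)$ is the symmetrization of $\mathbb E\,C_J$, with $J$ uniform in $[r]$. The matrix $P_{w'}(Y)$ is the symmetrization of $\mathbb E\,C_{J'}$, where
$$J'=\lfloor\omega+(I+U_1-U_0)\,r/r'\rfloor$$
and $I$ is independent and uniform in $[r']$.

The density of $I+U_1-U_0$ equals $1/r'$ on $[1,r']$ and falls linearly to zero on the two adjacent unit intervals. Its $L^1$ distance to the uniform density on $[0,r']$ is $1/r'$. With that uniform density in its place, $J'$ would take the values $1,\dots,r-1$ with probability $1/r$ each, and the values $0$ and $r$ with probability $1/(2r)$ each. This law is at distance $1/r$ from the law of $J$. Hence
$$\|P_w(X)-P_{w'}(Y)\|\le \frac1{w-1}+\frac1{w'-1}.$$

So the polytopes $K_{n,w}$ form a Cauchy sequence for the Hausdorff distance. Their limit is compact, convex, and within $1/(w-1)$ of $K_{n,w}$. It is contained in $K_n$ by Definition 2, and it contains $K_n$ by Lemma 1.

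For the algorithm, choose $w$ with $1/(w-1)<\varepsilon/2$. Then test by linear programming whether the distance to $K_{n,w}$ is at most $\varepsilon/2$. ∎

## 4 From a single window to stationary processes

Let $\Sigma_d$ be the simplex of probability vectors in $\mathbb R^d$. A *moment triple* is a triple $M=(M_0,M_1,M_2)$ of real $d\times d$ matrices, each with entries summing to 1, where $M_0$ is symmetric.

We use $n=12d+1$ letters: a blank $\square$, and the pairs $(i,\ell)$ formed of a *phase* $i\in\mathbb Z_{12}$ and a *label* $\ell\in[d]$. Let $P[M]$ be the symmetric matrix with entries
$$P[M]_{(i,\ell),(i+h,\ell')}=\frac{M_h(\ell,\ell')}{240}\qquad(h=0,1,2),$$
$$P[M]_{(i,\ell),\square}=\frac1{48}\sum_{\ell'}M_0(\ell,\ell'),\qquad P[M]_{\square,\square}=\frac14.$$
The entries between phases whose difference is not in $\{0,\pm1,\pm2\}$ are zero. The entries of $P[M]$ sum to 1. This section proves the following result.

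**Proposition 1.** *Let $M$ be a moment triple.*

*(a) If a stationary process $(z_t)$ in $\Sigma_d$ satisfies $\mathbb E\,z_0z_h^\top=M_h$ for $h=0,1,2$, then $P[M]\in K_n$.*

*(b) If $P[M]\in K_n$, then some stationary process in $\Sigma_d$ satisfies these equalities for $h=0,1$.*

Fix a sequence and a window size, and let $S$ be the set of non-blank positions. Two positions $s,t\in S$ are *adjacent* if $|s-t|<w$. In particular, each position is its own neighbour. For $A,B\subseteq S$, let $\langle A,B\rangle$ be the number of adjacent pairs in $A\times B$. The two *sides* of $s$ are
$$N^\pm(s)=\{t\in S: 0<\pm(t-s)<w\}.$$
Each side is a clique.

### 4.1 Narrow sets of pairs

Let $A,B\subseteq S$ be disjoint and let $H\subseteq A\times B$. Write $H(s)$ for the set of partners of $s$ in $H$, and $\delta(s)=|H(s)|$. We call $H$ *narrow* if every $H(s)$ is a clique. Its *defect* is
$$\Delta(H)=\langle A,A\rangle+\langle B,B\rangle-2|H|.$$

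Let $g(s)\ge1$ be the number of neighbours of $s$ in its own set, $A$ or $B$. Let $G_A$ be the adjacency matrix on $A$, and let $W_A$ be obtained by dividing its column $a$ by $g(a)$. Define $W_B$ similarly. These two matrices are column-stochastic, so left multiplication by them does not increase $\|\cdot\|$. We identify $H$ with its $0/1$ matrix.

**Lemma 2.** *If $H$ is narrow, with defect $\Delta$, then:*

*(i) $\sum_{a\in A}(g(a)-\delta(a))^2/g(a)\le\Delta$, and likewise over $B$. In particular $\Delta\ge0$.*

*(ii) $\|W_AHW_B^\top-H\|\le4\Delta$.*

*(iii) $\|W_AG_A-G_A\|\le8\Delta$.*

*Proof.* If $(a,b)\in H$, all members of $H(b)$ are adjacent to $a$. Thus $\delta(b)\le g(a)$, and similarly $\delta(a)\le g(b)$. Sharing $g(s)$ equally among the pairs that contain $s$ gives
$$\Delta=\sum_{\delta(s)=0}g(s)+\sum_{(a,b)\in H}\tau_{ab},\qquad \tau_{ab}=\frac{g(a)}{\delta(a)}+\frac{g(b)}{\delta(b)}-2.$$
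Moreover,
$$\tau_{ab}\ \ge\ \frac{g(a)}{\delta(a)}+\frac{\delta(a)}{\delta(b)}-2
=\frac{g(a)-\delta(b)}{\delta(a)}+\Big(\frac{\delta(b)}{\delta(a)}+\frac{\delta(a)}{\delta(b)}-2\Big),\tag{1}$$
and both terms on the right are nonnegative.

(i) Using $\delta(b)\le g(a)$ in the middle expression of (1) gives
$$\tau_{ab}\ge\frac{(g(a)-\delta(a))^2}{g(a)\delta(a)}.$$
Sum over $H$, and add the positions with $\delta(a)=0$.

(ii) Put $\epsilon_{ab}=1-\delta(b)/g(a)$. By (1) and the AM–GM inequality,
$$\tau_{ab}\ge2(1-\epsilon_{ab})^{-1/2}-2\ge\epsilon_{ab}.$$
Column $a$ of $W_A$ is at distance $2\epsilon_{ab}$ from the uniform law on $H(b)$. Therefore the numbers $e_b=\|(W_A-I)\mathbf 1_{H(b)}\|$ satisfy
$$\|W_AH-H\|=\sum_b e_b\le2\sum_{(a,b)\in H}\epsilon_{ab}\le2\Delta.$$
By symmetry $\|HW_B^\top-H\|\le2\Delta$, and (ii) follows from the triangle inequality.

(iii) Let column $a$ of $G'$ be the average of the vectors $\mathbf 1_{H(b)}$ over $b\in H(a)$, or zero if $\delta(a)=0$. Then $G'\le G_A$ entrywise, and (1) gives
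$$\|G_A-G'\|=\sum_{\delta(a)=0}g(a)+\sum_{(a,b)\in H}\frac{g(a)-\delta(b)}{\delta(a)}\le\Delta.$$
We also have $e_b\le2\delta(b)$ and, by (1), $\delta(b)/\delta(a)\le\tau_{ab}+2$. Hence
$$\|(W_A-I)G'\|\le\sum_{(a,b)\in H}\frac{e_b}{\delta(a)}\le\sum_{(a,b)\in H}(\tau_{ab}+2)\frac{e_b}{\delta(b)}\le6\Delta.$$
Adding $\|(W_A-I)(G_A-G')\|\le2\Delta$ proves (iii). ∎

For disjoint $A$ and $B$, the two sets $H^\pm=\{(a,b)\in A\times B: b\in N^\pm(a)\}$ are narrow. Thus
$$\Gamma(A,B):=\Delta(H^+)+\Delta(H^-)=2\big(\langle A,A\rangle+\langle B,B\rangle-\langle A,B\rangle\big)\ge0.$$
This quantity depends only on undirected counts.

### 4.2 Recovering a direction

Let $\kappa(s)$ be the phase at position $s$, and let $S_i$ be the set of positions of phase $i$. An adjacent pair is *forbidden* if its phase difference is not in $\{0,\pm1,\pm2\}$. Let $F_0$ be the number of ordered forbidden pairs, and set
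$$F=F_0+\sum_{(A,B)}\Gamma(A,B).$$
The sum has five terms. In three of them, $A$ and $B$ are two distinct classes of phases modulo 3. In the other two, they are the classes $0$ and $2$, or $1$ and $3$, modulo 4.

**Lemma 3.** *There are narrow sets $H_i\subseteq S_i\times S_{i+1}$ of adjacent pairs such that*
$$\sum_{i\in\mathbb Z_{12}}\big(\langle S_i,S_{i+1}\rangle-|H_i|\big)\le10^8F.$$

*Proof.* Put $\eta=10^{-3}$. For a position $s$ and a sign $\sigma$, we use the following counts.

- $D(s)$ is the number of neighbours of $s$, and $n_0(s)$ is the number of those with phase $\kappa(s)$.
- $n_j^\sigma(s)$ is the number of positions of phase $\kappa(s)+j$ in $N^\sigma(s)$, for $j=\pm1,\pm2$.
- $f(s)$ is the number of neighbours forming a forbidden pair with $s$.
- $\varphi^\sigma(s)$ is the number of ordered forbidden pairs inside $N^\sigma(s)$.

A pair $(t,t')$ contributes to $\varphi^\sigma(s)$ only if $s$ lies in the clique $N^{-\sigma}(t)$, and then $D(s)\ge|N^{-\sigma}(t)|$. Therefore
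$$\sum_s f(s)=F_0,\qquad \sum_s\frac{\varphi^\sigma(s)}{D(s)}\le F_0.\tag{2}$$

*Regular positions.* Call $s$ *regular* if the following conditions hold:

- $f(s)\le\eta D(s)$;
- $\varphi^\sigma(s)\le\eta^2D(s)^2$ for both signs $\sigma$;
- $|g(s)-\delta(s)|\le\eta D(s)$ for both sets $H^\pm$ of each of the five pairs $(A,B)$ with $s\in A\cup B$.

Since $g\le D$, inequality (2) and Lemma 2(i) give
$$\sum_{s\text{ irregular}}D(s)\le\frac{F_0}{\eta}+\frac{2F_0}{\eta^2}+\frac{2(F-F_0)}{\eta^2}\le\frac{3F}{\eta^2}.\tag{3}$$

Let $s$ be regular, and omit it from the notation. The two pairs modulo 3 and the pair modulo 4 that involve $s$ show that each of
$$n_1^\sigma+n_{-2}^\sigma,\qquad n_2^\sigma+n_{-1}^\sigma,\qquad n_2^\sigma+n_{-2}^\sigma\tag{4}$$
is within $2\eta D$ of $n_0$. Now $D$ is the sum of $n_0$, of $f$, and of the first two quantities of (4) for both signs. Thus $|D-5n_0|\le9\eta D$, and every quantity in (4) is within $4\eta D$ of $D/5$.

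A phase difference of 4 is forbidden, so $n_2^\sigma n_{-2}^\sigma\le\varphi^\sigma\le\eta^2D^2$. One of the two factors is at most $\eta D$. By (4), each side of $s$ is therefore of exactly one of two kinds:

- *ascending*: $n_1^\sigma,n_2^\sigma\ge D/6$ and $n_{-1}^\sigma\le9\eta D$;
- *descending*: $n_{-1}^\sigma,n_{-2}^\sigma\ge D/6$ and $n_1^\sigma\le9\eta D$.

*Good positions.* Call $s$ *good* if it is regular and has fewer than $D(s)/6$ irregular neighbours. Counting the pairs with an irregular end, we obtain from (3) that
$$\sum_{s\text{ not good}}D(s)\le 7\sum_{s\text{ irregular}}D(s)\le\frac{21F}{\eta^2}.\tag{5}$$

We claim that a good position $s$ has one side of each kind. Suppose that both are ascending. Then $N^+(s)$ contains a regular position $t$ of phase $\kappa(s)+1$, and $D(t)\ge|N^+(s)|\ge D(s)/3$. The clique $N^-(t)$ contains $s$, so all its members are neighbours of $s$.

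If $N^-(t)$ is ascending, it contains at least $D(s)/18$ positions of phase $\kappa(s)+3$. This contradicts $f(s)\le\eta D(s)$. If it is descending, it contains at least $D(s)/18$ positions of phase $\kappa(s)-1$. But $s$ has at most $18\eta D(s)$ such neighbours, which is again a contradiction. The case of two descending sides follows by negating the phases.

*The narrow sets.* Let $H_i$ consist of the pairs $(a,b)\in S_i\times S_{i+1}$ of good positions such that $b$ is on the ascending side of $a$ and $a$ is on the descending side of $b$. The partners of any position lie on a single side of it, so $H_i$ is narrow.

The omitted pairs with an end that is not good are bounded by (5). Every other omitted pair is counted by $n_1^\sigma$ on a descending side, or by $n_{-1}^\sigma$ on an ascending side. A phase difference of 3 is forbidden, so on a descending side
$$n_1^\sigma\le\varphi^\sigma/n_{-2}^\sigma\le6\varphi^\sigma/D.$$
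The ascending case is symmetric. By (2), these pairs number at most $12F_0$. The total is at most $(21\cdot10^6+12)F$. ∎

### 4.3 Proof of Proposition 1

(a) Fix an integer $L$, and draw $\iota$ uniformly from $\mathbb Z_{12}$, independently of $(z_t)$. For each $t\in\mathbb Z$, write a block of $L$ letters of phase $t+\iota$, with labels drawn independently from $z_t$, followed by $L$ blanks. A uniform shift in $[2L]$ makes the resulting process $X$ stationary.

Take $w=5L$. Two non-blank positions are adjacent exactly when the indices of their blocks differ by at most 2. Each position has $5L+O(1)$ blanks at distance less than $w$.

There are $20L^2+O(L)$ ordered pairs per period. Up to $O(L)$, their expected numbers by type are:

- $L^2M_h(\ell,\ell')/12$ for the type $((i,\ell),(i+h,\ell'))$;
- $5L^2\,\mathbb E z_0(\ell)/12$ for the type $((i,\ell),\square)$;
- $5L^2$ for the type $(\square,\square)$.

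Hence $P_{5L}(X)\to P[M]$ as $L\to\infty$, and Theorem 1 gives $P[M]\in K_n$.

(b) Take sequences with $f_w(x)\to P[M]$ as in Definition 2, and put $T=\|\Pi\|/20$. The pairs $(s,s)$ number at most $p=o(T)$. So $\langle S_i,S_j\rangle$ equals $T/12+o(T)$ when $i-j\in\{0,\pm1,\pm2\}$, and $o(T)$ otherwise.

In each of the five pairs $(A,B)$, a phase of either class is within distance 2 of exactly one phase of its own class and two of the other. It follows that $F=o(T)$. The sets $H_i$ of Lemma 3 therefore omit $o(T)$ pairs, and their union $H$ satisfies
$$|H|=T+o(T),\qquad \sum_i\Delta(H_i)=o(T).$$

Let $g(s)$ now count the neighbours of $s$ of the same phase, and let $z(s)\in\Sigma_d$ be the distribution of their labels. Let $\Lambda_i$ be the $0/1$ matrix whose column $s\in S_i$ indicates the label at $s$. Then $z(s)$ is column $s$ of $\Lambda_iW_{S_i}$. Parts (iii) and (ii) of Lemma 2 give
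$$\sum_sg(s)\,z(s)z(s)^\top=\sum_i\Lambda_iW_{S_i}G_{S_i}\Lambda_i^\top=TM_0+o(T),\tag{6}$$
$$\sum_{(a,b)\in H}z(a)z(b)^\top=\sum_i\Lambda_iW_{S_i}H_iW_{S_{i+1}}^\top\Lambda_{i+1}^\top=TM_1+o(T).\tag{7}$$

We have $\sum_s g(s)=T+o(T)$. By Lemma 2(i) and the Cauchy–Schwarz inequality, the vectors of out-degrees and of in-degrees in $H$ are both within $o(T)$ of the vector $g$.

Choose $(a,b)$ uniformly in $H$. The laws of $a$ and of $b$ are then both within $o(1)$ of the law proportional to $g$. Along a subsequence, the law of $(z(a),z(b))$ converges weakly to a law on $\Sigma_d\times\Sigma_d$ with equal marginals. Such a law is the law of $(z_0,z_1)$ for a stationary Markov chain. By (6) and (7), this chain has the required moments. ∎

## 5 From stationary processes to convex sets

### 5.1 A machine whose frequencies form a given set

A *linear machine* has finitely many states and finitely many registers with values in $[0,1]$. It has finitely many *transitions*, each consisting of a source state, a target state, and a rational polytope of allowed pairs of old and new register vectors. A *run* is a sequence of states and register vectors in which every step follows some transition. A *stationary run* is a stationary random run indexed by $\mathbb Z$. The *frequency* of a state is its probability at time 0.

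**Lemma 4.** *Let $C\subseteq[0,1]^k$ be convex and effectively closed. There are a rational $\rho>0$ and a linear machine with distinguished signal states $q_0,\dots,q_k$ such that:*

*(i) in every run, visits to signal states are at least three steps apart;*

*(ii) a point $\theta\in\mathbb R^k$ belongs to $C$ if and only if some stationary run gives these states the frequencies $\rho,\rho\theta_1,\dots,\rho\theta_k$.*

*Proof.* Consider an algorithm that reads binary expansions of the coordinates of a point of $[0,1]^k$, while enumerating the boxes of the complement of $C$. It halts once the closed dyadic cube determined by the digits read lies in one of these boxes. On any expansions, it halts exactly when the point is outside $C$. A point has at most $2^k$ tuples of expansions, so the halting time is bounded for each point outside $C$.

Implement this algorithm by a counter machine $\mathcal T$ with read instructions [10]. Each step of $\mathcal T$ is a linear transition. A counter of value $N$ is stored as $2^{-N}$, and a test distinguishes the value 1 from values at most $1/2$. A digit $b\in\{0,1\}$ is read from a register $v$ by the update $v\leftarrow2v-b$, which must leave $v$ in $[0,1]$.

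Our machine has the registers of $\mathcal T$, registers $\vartheta_1,\dots,\vartheta_k$ that never change, and registers $a_1,\dots,a_k,c,u$. It repeats the following *round*. Registers that are not mentioned keep their values.

1. On leaving $q_0$, set $u\leftarrow1/3$, reset the counters of $\mathcal T$, and copy $\vartheta$ to its input registers.
2. For $j=1,\dots,k$, choose $b\in\{0,1\}$ and set $a_j\leftarrow a_j+\vartheta_j-b$. This transition enters $q_j$ if $b=1$, and a twin state $q_j'$ if $b=0$.
3. Starting from the initial state of $\mathcal T$, repeat the following.
   - If $c\ge2u$, perform a *carry*: in one transition, set $c\leftarrow c-2u$ and $u\leftarrow u/3$, and execute one step of $\mathcal T$. This is impossible once $\mathcal T$ has halted.
   - If $c\le u$, set $c\leftarrow c+2u$ and return to $q_0$.

Two idle states follow each signal or twin state, which gives (i). A round with $t$ carries has $L_0+t$ steps, for a constant $L_0$. We set $\rho=1/(L_0+1)$.

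The register $c$ acts as a binary counter. For a binary word $\beta$ of length $r$, let
$$I(\beta)=\sum_{i=1}^r2\beta_i3^{-i}+[0,3^{-r}].$$
If $c\in I(1^t0\beta)$, a completed round has exactly $t$ carries and leaves $c\in I(0^t1\beta)$. If $c\in I(1^t)$, it has at least $t$ carries.

Suppose that $\theta\in C$. Start at $q_0$ with $\vartheta=\theta$ and $c=0$. The bits in step 2 can always be chosen to keep $a_j\in[0,1]$, and $\mathcal T$ never halts. We obtain an infinite run. The number of carries in round $i$ is the 2-adic valuation of $i$, whose average tends to 1. In the first $i$ rounds, the number of visits to $q_j$ is within 1 of $i\theta_j$. The space of one-sided runs is compact, so the averages of the shifts of this run, taken up to the ends of rounds, have a weak limit point. Its two-sided extension is a stationary run with the required frequencies.

Conversely, take a stationary run with these frequencies. Let $E$ be the event that the state at time 0 is $q_0$. By Poincaré recurrence, almost surely on $E$ all subsequent rounds are completed. Whatever the initial value of $c$, a completed round with $t$ carries leaves $c\in I(0^t1)$. After $2^t-1$ further rounds we have $c\in I(1^{t+1})$, so the next round has more than $t$ carries. Thus $\mathcal T$ makes arbitrarily long computations on $\vartheta$, and $\vartheta\in C$ almost surely on $E$.

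By stationarity, the expected increment of $a_j$ is zero. Also, the run is in $\{q_j,q_j'\}$ exactly when it was in $q_0$ a fixed number of steps earlier. Hence the frequency $\rho\theta_j$ of $q_j$ equals $\mathbb E[\vartheta_j\mathbf 1_E]$. Therefore $\theta=\mathbb E[\vartheta\mid E]$, which lies in the closed convex set $C$. ∎

### 5.2 Cancelling the unknown correlations

**Lemma 5.** *Consider a linear machine whose signal states $q_0,\dots,q_k$ satisfy Lemma 4(i). There are an integer $d$ and an injective rational affine map $\alpha\mapsto M(\alpha)$, from $\mathbb R^{k+1}$ to moment triples of size $d$, such that:*

*(a) if a stationary run has signal frequencies $\alpha$, then some stationary process in $\Sigma_d$ satisfies $\mathbb E\,z_0z_h^\top=M_h(\alpha)$ for $h=0,1,2$;*

*(b) if a stationary process in $\Sigma_d$ satisfies these equalities for $h=0,1$, then some stationary run has signal frequencies $\alpha$.*

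*Proof.* **Runs as linear inequalities.** Describe time $t$ by vectors $\bar y_t=(v_t,b_t)$ and $o_t$. Here $v_t$ holds the registers. The vector $b_t$ has one sign $b_{t,e}\in\{\pm1\}$ per transition $e$, positive only for the transition taken next. The vector $o_t$ lists the indicators of the signal states. Primes denote values at the next time.

Provided that the entries of $b$ are signs, the following constraints express that the sequence describes a run:

- $0\le v\le1$ and $\sum_e(1+b_e)/2=1$;
- $b_e+b'_{e'}\le0$ whenever the target of $e$ is not the source of $e'$;
- $o_j=\sum_e(1+b_e)/2$, where the sum is over the transitions with source $q_j$;
- $\lambda(v,v')+B_0(1-b_e)\ge0$ for each inequality $\lambda\ge0$ defining the polytope of $e$, where $B_0$ is a large integer.

Write these constraints as $\lambda_r(o,\bar y,\bar y')\ge0$, with each $\lambda_r$ rational and affine.

**A hidden sign and a switch.** Introduce a variable $\mu$ and a vector $y=(\sigma,y^*)\in\mathbb R^m$, where $y^*$ has the dimension of $\bar y$. The *sign coordinates* of $y$ are $\sigma$ and those corresponding to $b$. By *the cube* we mean the region where $\mu$ and the entries of $o$ are in $[0,1]$, and the entries of $y,y'$ are in $[-1,1]$.

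Let the integer $B$ bound all the values $|\lambda_r(o,y^*,y'^*)|$ on the cube. For all $r$ and $\epsilon=\pm1$, consider the affine functions
$$\lambda_r(o,\epsilon y^*,\epsilon y'^*)+B(1-\epsilon\sigma)+B(1-\mu),\qquad \epsilon(\sigma-\sigma')+2(1-\mu).\tag{8}$$
If $\mu=0$, they are nonnegative throughout the cube. If $\mu=1$ and the sign coordinates are $\pm1$, they are nonnegative at all times exactly when $\sigma$ is constant and $(o_t,\sigma y_t^*)$ describes a run.

List the functions $\mu$, $1-\mu$, $o_j$ and $1\pm y_i$, together with those in (8). Divide them all by a large integer, and append a coordinate that makes the sum equal to 1. We choose the integer so that this last coordinate is nonnegative on the cube. This defines a rational affine map $Z(\mu,o,y,y')$ into $\mathbb R^d$.

**The prescribed moments.** Put $\gamma=1/(8m)$. Consider formal variables $\mu_t,o_t$ for $0\le t\le2$, and $y_t$ for $0\le t\le3$. Define a linear functional $\mathcal E_\alpha$ on the polynomials of degree at most 2 in these variables by the following table.

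| Monomial | Value |
|---|---|
| $1$ | $1$ |
| $\mu_t$ and $\mu_t\mu_{t'}$, for all $t,t'$ | $\gamma$ |
| $o_{t,j}$, $o_{t,j}^2$ and $\mu_{t'}o_{t,j}$, for all $t,t'$ | $\gamma\alpha_j$ |
| $y_{t,i}^2$, for a sign coordinate $i$ | $1$ |
| $y_{t,i}^2$, for any other $i$ | $1/2$ |
| all other monomials | $0$ |

With $Z_t=Z(\mu_t,o_t,y_t,y_{t+1})$, set
$$M_h(\alpha)=\mathcal E_\alpha(Z_0Z_h^\top)\qquad(h=0,1,2).$$
This is a moment triple, rational and affine in $\alpha$. The map is injective, because a nonzero multiple of each $\alpha_j$ appears on the diagonal of $M_0$.

**Proof of (a).** Describe the given stationary run by $(o^\circ_t,\bar y_t)$, selecting the first applicable transition at each step. Draw one independent uniform sign $\sigma$, and put $y_t^\circ=(\sigma,\sigma\bar y_t)$. We choose once, for all times, one of three stationary processes.

1. With probability $\gamma$, take $\mu=1$, $o=o^\circ$ and $y=y^\circ$.
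2. With probability $(4m-1)\gamma$, take $\mu=0$, $o=0$ and $y_{t,i}=\xi_{t\bmod4,\,i}\;y^\circ_{t,i}$. Here $\xi$ is an independent array of $4m$ signs, uniform among those with sum zero.
3. With probability $1/2$, take $\mu=0$, $o=0$ and $y_{t,i}=\pm r_i$, with independent uniform signs. Here $r_i=1$ for sign coordinates, and $r_i^2=1-\mathbb E(y_{0,i}^\circ)^2$ otherwise.

The probabilities sum to 1, since $4m\gamma=1/2$. In all three cases $Z_t\in\Sigma_d$. It remains to check that the moments agree with the table.

The monomials in $\mu$ and $o$ have the stated means, by the spacing of signals. The monomials of degree one in $y$ have mean zero, because the law is invariant under $y\mapsto-y$. The squares $y_{t,i}^2$ have the stated means by the choice of $r_i$.

Finally, let $(t,i)\ne(t',i')$ with $0\le t,t'\le3$. Two distinct entries of $\xi$ have expected product $-1/(4m-1)$. Therefore
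$$\mathbb E\,y_{t,i}y_{t',i'}=\Big(\gamma-\frac{(4m-1)\gamma}{4m-1}\Big)\,\mathbb E\,y^\circ_{t,i}y^\circ_{t',i'}=0.$$

**Proof of (b).** Let $(z_t)$ be the given process. Every polynomial $Q$ of degree at most 2 satisfies
$$\mathbb E\,Q(z_0,z_1)=\mathcal E_\alpha\big(Q(Z_0,Z_1)\big).\tag{9}$$
For monomials of degree 2, this follows from the hypothesis, from stationarity, and from the shift invariance of the table. Monomials of lower degree are sums of these, since the coordinates sum to 1.

The variables $\mu,o,y$ are affine functions of the coordinates of $Z(\mu,o,y,y')$. Apply the same functions to $z_t$ to define random variables $\mu_t,o_t,y_t$. By (9), each coordinate of
$$z_0-Z(\mu_0,o_0,y_0,y_1)$$
has mean square zero. Hence, almost surely, all the functions listed in $Z$ are nonnegative at all times.

The variables
$$(\mu_0-\mu_1)^2,\qquad \mu_0(1-\mu_0),\qquad 1-y_{0,i}^2\quad(i\text{ a sign coordinate})$$
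are therefore nonnegative, and they have mean zero by (9). So $\mu_t$ is constant in time with value 0 or 1, and the sign coordinates are $\pm1$.

The event $\{\mu=1\}$ is shift invariant and has probability $\gamma$. Conditioned on it, $(o_t,\sigma y_t^*)$ describes a stationary run, by (8). The frequency of $q_j$ in this run is $\mathbb E[\mu_0o_{0,j}]/\gamma=\alpha_j$. ∎

### 5.3 Proofs of the main results

*Proof of Theorem 2.* A rational section is compact and convex, because $K_n$ is and the affine map is injective. By Theorem 1, $P(\theta)\notin K_n$ if and only if the distance from $P(\theta)$ to $K_{n,w}$ exceeds $1/(w-1)$ for some $w$. Given $w$ and a rational box, linear programming decides whether this holds on the whole closure of the box. Enumerating the boxes that pass this test for some $w$ shows that the section is effectively closed.

Conversely, let $C$ be compact, convex and effectively closed. After a rational affine change of coordinates, we may assume that $C\subseteq[0,1]^k$. Take the machine and the number $\rho$ from Lemma 4, and the map $M$ from Lemma 5. The map
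$$P(\theta)=P\big[M(\rho,\rho\theta_1,\dots,\rho\theta_k)\big]$$
is rational, affine and injective. If $\theta\in C$, then Lemma 4, Lemma 5(a) and Proposition 1(a) give $P(\theta)\in K_n$. If $P(\theta)\in K_n$, then Proposition 1(b), Lemma 5(b) and Lemma 4 give $\theta\in C$. ∎

*Proof of Corollary 1.* Let $\mathcal H\subseteq\{1,2,\dots\}$ be the halting set, and put
$$\beta=1-\sum_{e\in\mathcal H}4^{-e}.$$
This number is not computable, so it is irrational. It is the limit of a computable nonincreasing sequence of rationals, so $[0,\beta]$ is effectively closed. The construction above gives a rational affine map $P$, with entries summing to 1, such that $P(\theta)\in K_n$ exactly when $0\le\theta\le\beta$.

Each entry of $P(\theta)$ is a rational affine function that is nonnegative at the irrational point $\beta$. It is thus either identically zero or positive near $\beta$. For rational $\theta$ in a fixed interval around $\beta$, clearing denominators therefore gives weightings of one fixed graph $G$. An algorithm for LimitRealizable on $G$ would compute $\beta$ by bisection. ∎

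*Proof of Corollary 2.* The closed convex hull of the points $(1/j,1/j^2)$, for $j\ge1$, is effectively closed. Its set of extreme points is countably infinite, so it is not semialgebraic. By Theorem 2 it is a section of some $K_{n_0}$, which is then not semialgebraic either.

For $n\ge n_0$, the set $K_{n_0}$ is the section of $K_n$ on which the extra rows and columns vanish. Indeed, if the extra letters have vanishing frequency, replacing them by a fixed letter of $[n_0]$ does not change the limit. ∎

**Directed graphs.** Section 3 applies unchanged once the symmetrization is omitted and only forward pairs are counted. This gives Theorem 1 and the necessity part of Theorem 2. Next, a symmetric matrix belongs to the directed version of $K_n$ if and only if it belongs to the undirected one. One direction follows by symmetrizing the counts, and the other by concatenating each sequence with its mirror image. Our matrices $P(\theta)$ are symmetric, so Theorem 2 and both corollaries hold for digraphs as well.

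## 6 Discussion

Enlarging the window does not wash out the constraints on co-occurrences. Apart from compactness and convexity, the only restriction on the rational sections of the sets $K_n$ is the one that follows from their approximation by finite windows. In particular, the threshold of realizability along a rational line can be a noncomputable number. This concerns the limit only: exact realizability for given weights and a given window size remains decidable [7].

The vocabulary in Theorem 2 depends on the set $C$, and we have not tried to keep it small. It would be interesting to describe $K_2$ and $K_3$ explicitly, and to find the least $n$ for which LimitRealizable is undecidable. Section 4 also uses the fact that all pairs inside a window have the same weight. We do not know whether Theorem 2 persists when the weight of a pair decreases with its distance.
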